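# SHORT CONVERGENCE PROOFS FOR OUTER APPROXIMATION IN MIXED INTEGER SECOND ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drewes and Ulbrich proved finite convergence of their outer approximation algorithm for mixed integer second order cone programs under a boundedness assumption and a Slater condition. We prove this theorem without duality, optimality conditions or Farkas' lemma. The argument shows that, under their boundedness assumption, the Slater condition can be dropped and the subgradients can be chosen freely. It rests on the observation that this assumption is very restrictive: it forces the integer variables to determine the continuous ones. We therefore add a second short, self-contained proof for problems with free continuous variables. It assumes the Slater condition, attainment of the minima in the subproblems, and the dual choice of subgradients of the original algorithm.

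**Key words.** Mixed Integer Nonlinear Programming, Second Order Cone Programming, Outer Approximation, Finite Convergence

**AMS(MOS) subject classifications.** 90C11

## 1. Introduction.

We consider the mixed integer second order cone program

$$\min\ c^Tx\quad\text{s.t.}\quad x\in X,\quad x\in\mathcal K,\quad x_j\in\mathbb Z\ \ (j\in J), \tag{1.1}$$

where $A\in\mathbb R^{m,n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$, $l,u\in\mathbb R^{|J|}$ and

$$X=\{x\in\mathbb R^n:\ Ax=b,\ l\le x_J\le u\}.$$

The cone $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_q$ has the factors

$$\mathcal K_i=\{x_i=(x_{i0},x_{i1})\in\mathbb R\times\mathbb R^{k_i-1}:\ \|x_{i1}\|\le x_{i0}\},$$

with the Euclidean norm. Steiner tree and turbine balancing problems are among the models of this form, see [1].

Outer approximation goes back to Duran and Grossmann [3]. Fletcher and Leyffer [4] proved its finiteness for smooth convex problems by showing that no integer assignment recurs. Quesada and Grossmann [5] and Bonami et al. [6] combined it with branch&bound. Drewes and Ulbrich [1] (see also [2]) carried the method over to (1.1), whose constraints are not smooth. Their convergence result is Theorem 3.1 of [1]. Its proof matches the KKT system with the primal-dual system for three types of cones, repeats this for infeasible subproblems, and ends with Farkas' lemma. Wei and Ali [10] use KKT subgradients for general nonsmooth convex problems.

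The simplest earlier argument known to us is due to Lubin, Yamangil, Bent and Vielma [7, Lemmas 2 and 3], see also [8]. They change the algorithm, taking the cuts directly from a dual solution or a dual ray, and they assume that these certificates exist. Coey, Lubin and Vielma [9] give a branch&bound version. The two lemmas of [7] are very short. To deduce the theorem of [1] from them, one still needs strong duality and a proof that the cuts of [1] imply the dual cuts.

In Section 2 we prove the theorem of [1] with no dual object at all. Under its boundedness assumption, fixing the integer variables leaves at most one point of $X$, and excluding one point is immediate. We are not aware of an earlier use of this observation. It also shows that the assumption, as stated in [1], is stronger than the applications allow. Section 3 therefore proves convergence without it, assuming the Slater condition, solvable subproblems and the dual choice of subgradients. That proof borrows the inequality $\bar s^Tx\ge0$ from [7] and is not claimed to be shorter than the two lemmas there. Its merit is that it covers the cuts of [1], for all types of cones and both kinds of subproblems, with one chain of inequalities. Each of the two proofs yields the full theorem of [1].

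## 2. Branch&Bound based Outer Approximation.

### 2.1. Subproblems and Assumptions.

Put $g_i(x)=\|x_{i1}\|-x_{i0}$. For an integer vector $z$ let $X_z=\{x\in X: x_J=z\}$. The algorithm uses the subproblem

$$\min\ c^Tx\quad\text{s.t.}\quad x\in X_z,\ \ x\in\mathcal K, \tag{NLP(z)}$$

and, when this is infeasible, the feasibility problem

$$\min\ t\quad\text{s.t.}\quad x\in X_z,\ \ t\ge0,\ \ g_i(x)\le t\ \ (i=1,\dots,q). \tag{F(z)}$$

The assumptions of [1] are the following.

- **A1** $X$ is bounded.
- **A2** If $NLP(z)$ is feasible, then $X_z$ meets $\operatorname{int}\mathcal K$.

In [1] strict feasibility is also required of $F(z)$. This is automatic when $X_z\neq\emptyset$, since $t$ may be taken large.

### 2.2. Linearizations.

Let $(\bar x,\bar t)$ solve $F(z)$, or let $\bar x$ solve $NLP(z)$ or a continuous relaxation of (1.1), in which case we put $\bar t=0$. Call $i$ *active* if $g_i(\bar x)=\bar t$. The *cuts at* $\bar x$ are

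$$v_i^Tx_{i1}\le x_{i0}\qquad(i\text{ active}), \tag{2.1}$$

where $v_i=\bar x_{i1}/\|\bar x_{i1}\|$ if $\bar x_{i1}\ne0$, and otherwise $v_i$ is any vector with $\|v_i\|\le1$. These are the subgradient linearizations of the active constraints. By the Cauchy–Schwarz inequality, they are valid for $\mathcal K$.

For $\bar x_{i1}=0$, Drewes and Ulbrich make a particular choice. They take a dual solution $\bar s\in\mathcal K$ and set

$$v_i=-\bar s_{i1}/\bar s_{i0}\ \text{ if }\bar s_{i0}>0,\qquad v_i=0\ \text{ if }\bar s_{i0}=0. \tag{2.2}$$

This choice satisfies $\|v_i\|\le1$, and in this section we need nothing more about it.

The algorithm stores all cuts, the best known feasible point $x^*$ of (1.1), and its value $CUB$, initially $\infty$. To *update with* a feasible point $\bar x$ means to set $x^*:=\bar x$ and $CUB:=c^T\bar x$ if $c^T\bar x<CUB$. To *evaluate* an integer vector $z$ with $X_z\ne\emptyset$ means the following.

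- If $NLP(z)$ is feasible, compute a solution $\bar x$, update with it, and store the cuts at $\bar x$.
- Otherwise compute a solution $(\bar x,\bar t)$ of $F(z)$ and store the cuts at $\bar x$. In this case $\bar t=\max_i g_i(\bar x)>0$.

Convergence depends on the following property of an evaluated vector $z$:

$$\text{no }x\in X_z\text{ with }c^Tx<CUB\text{ satisfies all stored cuts.} \tag{2.3}$$

Once true, it stays true, because cuts are never removed and $CUB$ never increases.

**Lemma 2.1.** *Assume A1. Then (2.3) holds after $z$ has been evaluated.*

*Proof.* The set $X_z=\{x: Ax=b,\ x_J=z\}$ is a nonempty bounded affine space, so it is a single point $\bar x$. If $NLP(z)$ is feasible, then $\bar x$ solves it and $CUB\le c^T\bar x$ after the update. Otherwise $\bar x$ violates the cut of an active index $i$, since

$$v_i^T\bar x_{i1}-\bar x_{i0}=g_i(\bar x)=\bar t>0.\qquad\square$$

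The second case is the familiar cutting plane step of Kelley [13]. Lemma 2.1 replaces Lemmas 3.1–3.5 of [1] and the Farkas argument that follows them.

### 2.3. The Algorithm.

A *node* $N$ is a box of bounds on $x_J$. Let $SOC(N)$ be the problem of minimizing $c^Tx$ over all $x\in X\cap\mathcal K$ with $x_J\in N$. Let $LP(N)$ be the same problem with the stored cuts in place of $x\in\mathcal K$. The root node is $N^0=[l,u]$.

**Algorithm 1** (Drewes and Ulbrich [1])

**Initialization.** Solve $SOC(N^0)$. If it is infeasible, stop and report infeasibility. Otherwise store the cuts at its solution.

**1.** Solve $LP(N^0)$ with the additional condition that $x_J$ is integer. If this problem is infeasible, stop and report infeasibility. Otherwise evaluate the part $x_J$ of its solution. Start the node list with $N^0$.

**2.** While the list is not empty, remove a node $N$ from it and process it as follows.

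- **2a.** At selected nodes, solve $SOC(N)$. If it is infeasible, discard $N$. Otherwise store the cuts at its solution $\bar x$, and if $\bar x_J$ is integer, update with $\bar x$ and discard $N$. Discarding a node ends its processing.
- **2b.** Solve $LP(N)$. As long as the solution $x$ exists, has integer $x_J$ and satisfies $c^Tx<CUB$, evaluate $x_J$ and solve $LP(N)$ again.
- **2c.** If $LP(N)$ is infeasible or $c^Tx\ge CUB$, discard $N$. Otherwise choose $j\in J$ with $x_j\notin\mathbb Z$. Add to the list the two nodes obtained from $N$ by imposing the upper bound $\lfloor x_j\rfloor$ or the lower bound $\lceil x_j\rceil$ on this variable.

**Output.** Return $x^*$ if $CUB<\infty$, and report infeasibility otherwise.

**Remark.** In [1] a counter selects the nodes in step 2a. We allow any rule. Also, [1] includes strict inequalities $c^Tx<c^T\bar x$ in the linear problem. These must be understood for integer feasible $\bar x$ only, since otherwise the solution of the root relaxation would cut off every feasible point. We express them by the test $c^Tx<CUB$.

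**Theorem 2.1.** *Assume A1. For every choice of the vectors $v_i$ allowed in (2.1), Algorithm 1 stops after finitely many steps. It returns an optimal solution of (1.1) if (1.1) is feasible, and reports infeasibility otherwise.*

*Proof.* Since $X$ is compact, every feasible problem met by the algorithm attains its minimum. Every evaluated $z$ comes from a point of $X$, so $X_z\ne\emptyset$. Thus all steps are defined.

*Finiteness.* By Lemma 2.1, step 2b never evaluates a vector that was evaluated before. As $[l,u]$ contains finitely many integer vectors, each loop 2b ends. Branching at $x_j\in(r,r+1)$, $r\in\mathbb Z$, removes this interval from the range of the $j$-th variable in all descendants. Only finitely many such intervals meet the ranges $[l_j,u_j]$. Hence the binary search tree has bounded depth and is finite.

*Correctness.* The cuts are valid, so all problems solved in the initialization and at the start of step 1 are relaxations of (1.1). A stop there is therefore correct. In step 2, branching loses no integer vector, and a node is discarded only if one of its relaxations is infeasible or has value at least $CUB$. So every feasible point of (1.1) with $c^Tx<CUB$ belongs to the current node or to a listed node. At the end there is no node, and hence no such point. $\square$

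Theorem 3.1 of [1] is the special case in which A2 also holds and the $v_i$ are chosen by (2.2).

## 3. Version with Free Continuous Variables.

If $X\ne\emptyset$, then A1 forces the system $Ad=0$, $d_J=0$ to have only the zero solution, so $n\le m+|J|$. The dimensions $(n,m,|J|)=(58,41,9)$, $(114,79,18)$ and $(212,145,56)$ reported for the test problems in [1] all violate this inequality. A proof that does not depend on A1 is therefore desirable.

From now on $X$ may be any polyhedron contained in $\{x: Ax=b,\ l\le x_J\le u\}$. It may be this set itself, or it may include bounds on the continuous variables. We replace A1 by a weaker assumption.

- **A1′** Every feasible minimization problem met by Algorithm 1 attains its minimum.

This holds in particular for every bounded polyhedron $X$, whatever the dimension of the sets $X_z$.

### 3.1. Dual Solutions.

Let $e$ be the vector with blocks $e_i=(1,0)$. Both subproblems have the form

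$$\min\ f(p)\quad\text{s.t.}\quad p\in M,\ \ w(p)\in\mathcal K,$$

with $M$ convex and $f,w$ affine:

| | $p$ | $M$ | $f(p)$ | $w(p)$ |
|---|---|---|---|---|
| $NLP(z)$ | $x$ | $X_z$ | $c^Tx$ | $x$ |
| $F(z)$ | $(x,t)$ | $X_z\times[0,\infty)$ | $t$ | $x+te$ |

Let $\bar p$ be optimal. A *dual solution* is a vector $\bar s\in\mathcal K$ with

$$\bar s^Tw(p)\le f(p)-f(\bar p)\qquad(p\in M). \tag{3.1}$$

The dual solutions used in [1] have this property. For $NLP(z)$ they satisfy $\bar s^Tx=c^Tx-c^T\bar x$ on $X_z$. For $F(z)$ they satisfy $\bar s^Tx=-\bar t$ on $X_z$ and $\bar s^Te=1$.

The next lemma is the classical multiplier theorem, cf. Luenberger [12, Section 8.3]. It is needed only to ensure that rule (2.2) can be applied. We include the standard proof, which uses the self-duality of $\mathcal K$.

**Lemma 3.1.** *If $\bar p$ is optimal and $w(p^\circ)\in\operatorname{int}\mathcal K$ for some $p^\circ\in M$, then a dual solution exists.*

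*Proof.* The convex sets $\{(w(p),f(p)-f(\bar p)):p\in M\}$ and $\mathcal K\times(-\infty,0)$ are disjoint. By the separation theorem there is $(s,\tau)\ne0$ with

$$s^Tw(p)-\tau\,(f(p)-f(\bar p))\le s^Tk-\tau r\qquad(p\in M,\ k\in\mathcal K,\ r<0).$$

The right side is bounded below, so $s\in\mathcal K$, $\tau\ge0$, and its infimum is $0$. If $\tau=0$, then $s\ne0$ and $s^Tw(p^\circ)\le0$, which is impossible for an interior point of $\mathcal K$. Hence $\bar s=s/\tau$ satisfies (3.1). $\square$

### 3.2. Convergence.

**Lemma 3.2.** *Suppose that $z$ is evaluated using rule (2.2) with a dual solution $\bar s$ of the subproblem that is solved. Then (2.3) holds afterwards.*

*Proof.* For both subproblems, $\bar w:=w(\bar p)=\bar x+\bar te$ lies in $\mathcal K$. Taking $p=\bar p$ in (3.1) gives $\sum_i\bar s_i^T\bar w_i\le0$. Every term is nonnegative, so every term is zero.

Fix $i$ with $\bar s_i\ne0$. Then $\bar s_{i0}>0$, and $a=-\bar s_{i1}/\bar s_{i0}$ has norm at most $1$. From $\bar w_i\in\mathcal K_i$, $\bar s_i^T\bar w_i=0$ and the Cauchy–Schwarz inequality we obtain

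$$\|\bar x_{i1}\|\ \le\ \bar x_{i0}+\bar t\ =\ a^T\bar x_{i1}\ \le\ \|\bar x_{i1}\|. \tag{3.2}$$

Equality on the left says that $i$ is active. Moreover $v_i=a$: this follows from equality on the right if $\bar x_{i1}\ne0$, and from (2.2) otherwise. Thus the $i$-th cut is equivalent to $\bar s_i^Tx_i\ge0$.

Summing over $i$, every $x\in X_z$ that satisfies the cuts has $\bar s^Tx\ge0$. For $NLP(z)$, (3.1) with $p=x$ now gives $c^Tx\ge c^T\bar x\ge CUB$. For $F(z)$, (3.1) with $p=(x,0)$ gives $0\le-\bar t$, so there is no such $x$. $\square$

The last paragraph is the idea of [7, Lemmas 2 and 3]. The chain (3.2) does the work of Lemmas 3.2–3.4 of [1].

**Theorem 3.1.** *Assume A1′ and A2, and let every evaluation use rule (2.2). Then Algorithm 1 stops after finitely many steps. It returns an optimal solution of (1.1) if (1.1) is feasible, and reports infeasibility otherwise.*

*Proof.* By A1′ the required minimizers exist. Lemma 3.1 provides the dual solutions, by A2 for $NLP(z)$ and by taking $t$ large for $F(z)$. The cuts at solutions of $SOC(N)$ need only be valid, so any choice allowed in (2.1) will do there. The finiteness and correctness parts of the proof of Theorem 2.1 now apply unchanged, with Lemma 3.2 in place of Lemma 2.1. $\square$

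**Remark.** In this setting the subgradients can no longer be chosen freely, a phenomenon also noted in [10]. Take $k_1=2$, $k_2=1$ and $X=[-1,1]^2\times\{1\}$, with the last variable integer, and minimize $2x_{10}+x_{11}$. Both A1′ and A2 hold, and $NLP(1)$ has the solution $(0,0,1)$ with value $0$. The choice $v_1=0$ gives only the cut $x_{10}\ge0$. The point $(0,-1,1)$ satisfies it and has value $-1$, so (2.3) fails. For difficulties that arise without a constraint qualification, see [8] and Tamm and Kronqvist [11].

## 4. Summary.

Under the boundedness assumption of [1], each integer assignment corresponds to at most one point, which is excluded by its objective value or by any subgradient cut of a most violated cone. This proves the convergence theorem of Drewes and Ulbrich without duality and without the Slater condition. With free continuous variables, convergence still holds under the Slater condition, provided that the subproblems attain their minima and the subgradients are taken from dual solutions. The analysis of the cuts then reduces to the chain (3.2).
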